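\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf Deep regression learning with an estimated likelihood: the sharp effect of the bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhou and Lin proposed to train a regression network by maximizing a kernel estimate of the likelihood of its residuals. Their excess risk bound adds a bias $h^2$ to the oracle rate $V/n$, where $h$ is the bandwidth and $V$ is the metric entropy of the network class. We determine how the risk of this estimator depends on $h$. First, there is no smoothing bias: the term $h^2$ can be removed, along with a sup-norm approximation term. Second, small bandwidths cause overfitting. Up to logarithmic factors, the estimation error is at most
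\[
\frac Vn+\min\Big\{\frac{\sqrt{VM}}{n},\ \frac{VM}{n^2h^2}\Big\},
\qquad M=\int\min\{1/h,\,nf(z)\}\,dz,
\]
where $f$ is the error density. Third, this bound is attained on an explicit family of ReLU networks. Whenever the first term of the minimum is the smaller one, the upper and lower bounds agree up to constants. The results cover normal, normal mixture and Student errors, including Cauchy errors. For light tails, the oracle rate holds up to logarithms for all classes of entropy $V$ exactly when $h$ is at least of order $\min(n^{-1/3},1/V)$, again up to logarithms.
\end{abstract}

\noindent{\it Keywords:} Bandwidth, estimated likelihood, excess risk, feedforward neural network, minimum error entropy.

\section{Introduction}

We observe independent copies $(X_i,Y_i)_{i=1}^n$ of a pair that satisfies
\begin{equation}\label{model}
Y=g^*(X)+\epsilon .
\end{equation}
Here $X$ takes values in $\mathcal X\subseteq\mathbb R^d$, and the error $\epsilon$ is independent of $X$ and has an unknown density $f$. Feedforward neural networks (FNN) fitted by least squares estimate a $\beta$-H\"older function $g^*$ at the minimax rate $n^{-2\beta/(2\beta+d)}$, up to logarithms, when the errors have light tails \citep{SH20,Jiao23}. Robust losses allow heavier tails \citep{Shen21,FGZ24}, but a loss chosen in advance does not adapt to $f$.

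\citet{WZL} let the data choose the loss. Their estimator, EML-FNN, maximizes $\sum_i\log\hat f(Y_i-g(X_i))$ over a network class $\cG$, where $\hat f$ is a kernel density estimate with bandwidth $h$ computed from the same residuals. Let $\cR(g)=-\E\log f(Y-g(X))$, let $g^*_\cG$ minimize $\cR$ over $\cG$, and let $V$ be a log covering number of $\cG$. Their main result (Theorem 2 of the arXiv version, to which we refer throughout) bounds the expected excess risk by a multiple of
\begin{equation}\label{old}
\frac Vn+\{\cR(g^*_\cG)-\cR(g^*)\}+\|g^*_\cG-g^*\|_\infty^2+h^2
\end{equation}
whenever $h\to0$ and $nh\to\infty$. They conclude that estimating $f$ adds bias but no variance, and they recommend a small bandwidth.

The bound \eqref{old} is stated for densities that are bounded away from zero on their support. This excludes the usual error laws. It also forces the support to have finite Lebesgue measure, and then $\cR(g)=\infty$ unless $g(X)=g^*(X)$ almost surely. So the behavior of the estimator is not settled even for normal errors.

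Related work does not fill this gap. The same criterion was studied for parametric regression by \citet{WTP05} under the name of minimum entropy. \citet{KW26} obtain rates for deep networks when $f$ is known, and list the kernel version as an open problem. For the quadratic R\'enyi entropy, whose empirical version reduces to a U-statistic, \citet{FHWZ16} prove consistency when $h\to0$ and $h^2\sqrt n\to\infty$. Other procedures adapt to an unknown error law, such as $\rho$-estimators \citep{BB18} and the local polynomial method of \citet{YSS26}, but their guarantees do not apply to EML-FNN.

We prove that the last two terms of \eqref{old} can be replaced, up to logarithms, by
\begin{equation}\label{Phi}
\Phi=\min\Big\{\frac{\sqrt{VM}}{n},\ \frac{VM}{n^2h^2}\Big\},
\qquad M=\int\min\{1/h,\,nf(z)\}\,dz ,
\end{equation}
and that $\Phi$ is needed. There are two cases. If $\sqrt{VM}\le nh^2$, our bound implies \eqref{old} with no logarithmic loss, and it can be smaller by a power of $n$. For example, with normal errors, $V=n^{1/5}$ and $h=n^{-1/5}$, the estimation error improves from $n^{-2/5}$ to $n^{-4/5}$ up to logarithms. If $\sqrt{VM}\ge nh^2$, our bound is sharp up to a constant. In that case it can exceed \eqref{old}, so \eqref{old}, as a bound in terms of $V$, does not extend to normal errors.

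Several ingredients have precedents. Expansions of kernel entropy estimators, and their sensitivity to tails, go back to \citet{Joe89} and \citet{HM93}. A variance of order $1/(n^2h^3)$ is familiar from small bandwidth asymptotics for average derivatives \citep{CCJ14}. Analyzing a functional through the effect of adding one point is standard in geometric probability \citep{PY01}. What is needed here in addition is an exponential inequality that can be applied to $e^V$ functions at once, even when $V$ is much larger than $nh$.

Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their limits. All remaining proofs are in the Supplementary Material that follows.

\section{Method}\label{sec:method}

Let $\cG$ be a class of functions bounded by $\cB\ge1$. The main example consists of the ReLU networks with depth $\mathcal D$, width $\mathcal W$, $\mathcal S$ parameters and $\mathcal U$ neurons that satisfy this bound. For a kernel $K$ and residuals $e_i(g)=Y_i-g(X_i)$, the criterion of \citet{WZL} is
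\[
\hat\cR_n(g)=-\frac1n\sum_{i=1}^n\log\Big\{\frac1{nh}\sum_{j=1}^nK\Big(\frac{e_i(g)-e_j(g)}h\Big)\Big\}.
\]
Let $\tilde g\in\cG$ satisfy $\hat\cR_n(\tilde g)\le\inf_\cG\hat\cR_n+1/n$.

Adding a constant to $g$ does not change $\hat\cR_n(g)$. The intercept must therefore be fixed separately, as is usual for entropy criteria \citep{FHWZ16}. We normalize $\epsilon$ to have median zero, let $\hat c$ be the sample median of the $e_i(\tilde g)$, and set
\[
\hat g=\max\{-\cB,\min(\cB,\tilde g+\hat c)\}.
\]

The number $M$ in \eqref{Phi} has a simple meaning. If the line is cut into windows of length $h$, it is roughly the expected number of windows that contain an error $\epsilon_i$. Always $M\le n$. For $nh\ge1$, direct integration gives
\begin{equation}\label{Mex}
M\le \frac{C\log n}h\ \text{ if }f(z)\le Ce^{-c|z|},\qquad
M\le \frac{C(nh)^{1/(1+\nu)}}h\ \text{ if }f(z)\le \frac C{(1+|z|)^{1+\nu}}.
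\end{equation}

\section{Large sample properties}\label{sec:theory}

The letters $c,C$ denote positive constants that depend only on $K$, $f$ and $\cB$, and $k$ denotes an absolute constant. They may change from line to line. In particular, they do not depend on $d$ or on the law of $X$. We write $A\preceq B$ for $A\le CB$, and $A\simeq B$ when both $A\preceq B$ and $B\preceq A$. Suprema over $\cG$ and estimators are assumed measurable. We use the following conditions.

\begin{enumerate}
\item[(C1)] Kernel: $K$ is an even, twice continuously differentiable probability density with $K(0)>0$, and $K(t)+|K'(t)|+|K''(t)|\le Ce^{-2\gamma|t|}$ for some $\gamma>0$.
\item[(C2)] Bandwidth: $n\ge3$ and $C_0/n\le h\le1/\log n$, where $C_0$ is a sufficiently large constant.
\item[(C3)] Density: $f$ is positive on $\mathbb R$ with median zero, $\log f$ has a bounded continuous second derivative, and $\int f^\alpha<\infty$ for some $\alpha\in(0,1)$.
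\item[(C4)] Function class: $\|g^*\|_\infty\le\cB$, and $\|g\|_\infty\le\cB$ for all $g\in\cG$.
\end{enumerate}

Condition (C1) admits the Gaussian kernel. The upper limit in (C2) excludes only bandwidths for which \eqref{old} exceeds $(\log n)^{-2}$. Condition (C3) replaces the lower bound on $f$. It holds for the normal and logistic laws, all Student laws and all finite normal mixtures, once they are centered at the median. Under (C3) and (C4),
\begin{equation}\label{L2}
\cR(g)-\cR(g^*)\simeq\E\{g(X)-g^*(X)\}^2\qquad\text{whenever }\|g\|_\infty\le\cB;
\end{equation}
see Lemma~\ref{dens}. Our first result describes the criterion at a single function.

\begin{thm}\label{crit}
Assume (C1)--(C4). Fix $g$ with $\|g\|_\infty\le\cB$, and put $\sigma^2=\Var\{g(X)-g^*(X)\}$ and $D=n\{\hat\cR_n(g^*)-\hat\cR_n(g)\}$. Then
\begin{equation}\label{mean}
-\E D\simeq n\sigma^2 .
\end{equation}
For every $t\ge1$, with probability at least $1-Ce^{-t}$,
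\begin{align}
|D-\E D|&\preceq\sqrt{t(n\sigma^2+M)}+t,\label{glob}\\
|D-\E D|&\preceq(\log n)^k\big\{\sqrt{t\sigma^2(n+M/h^2)}+t\big\}.\label{loc}
\end{align}
\end{thm}

There is no additive remainder in \eqref{mean}. For every admissible bandwidth, the expected criterion is minimized exactly at $g^*$, up to a constant shift. This is why no smoothing bias appears below.

Let $\mathcal N(\delta,\|\cdot\|_\infty,\cG|_x)$ be the covering number of the restriction of $\cG$ to a finite sequence $x$, and define
\[
V=1+\sup_{x\in\mathcal X^{n^2}}\log\mathcal N(n^{-3},\|\cdot\|_\infty,\cG|_x).
\]
\citet{WZL} use $2n$ points and radius $1/n$. The standard estimate is the same for both versions: they are at most $C\log n$ times the pseudo-dimension of $\cG$ \citep[Theorem 12.2]{AB99}. For ReLU networks the pseudo-dimension is at most $C\min(\mathcal{SU},\mathcal{SD}\log\mathcal S)$ \citep{BHLM19}.

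\begin{thm}\label{upper}
Under (C1)--(C4),
\[
\E\{\cR(\hat g)-\cR(g^*)\}\preceq\inf_{g\in\cG}\{\cR(g)-\cR(g^*)\}
+\min\Big\{\frac{V+\sqrt{VM}}n,\ (\log n)^k\Big(\frac Vn+\frac{VM}{n^2h^2}\Big)\Big\}.
\]
\end{thm}

Thus $\hat g$ satisfies the oracle bound, namely the approximation error plus $V/n$, up to a constant if $M\preceq V$. It does so up to logarithms if $M\preceq nh^2$.

For the converse we need the tails of $f$ to be regular, in the sense that
\begin{equation}\label{tail}
\int\min\{1,sf(z)\}\,dz\preceq\Leb\{z:sf(z)\ge1\}\qquad\text{for all large }s.
\end{equation}
This holds for all the examples listed above.

\begin{thm}\label{lower}
Assume (C1)--(C3) and \eqref{tail}. Let $V$ be an integer with $2\le V\le n/(\log n)^3$, and define $\Phi$ by \eqref{Phi}. There are a design density on $[0,1]$ and a class $\cG$ of $2^V$ ReLU networks, bounded by $1$, of bounded width and of depth $O(V)$, with the following property. If $\tilde g$ is any exact minimizer of $\hat\cR_n$ over $\cG$, then for any choice of the intercept $\hat c$,
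\[
\max_{g^*\in\cG}\E\{\cR(\hat g)-\cR(g^*)\}\ge c\Big\{\frac Vn+\frac{\Phi}{(\log n)^k}\Big\}.
\]
If $\sqrt{VM}\ge nh^2$, the factor $(\log n)^k$ can be omitted.
\end{thm}

Theorems~\ref{upper} and~\ref{lower} identify the worst-case estimation error over classes of entropy $V$ as $V/n+\Phi$. They do so up to constants if $\sqrt{VM}\ge nh^2$ or $M\le V$, and up to logarithms otherwise. For exponentially decaying $f$, $M$ equals $1/h$ up to a logarithm, and the error is
\[
\frac Vn\Big[1+\min\Big\{\frac1{\sqrt{Vh}},\ \frac1{nh^3}\Big\}\Big]
\]
up to logarithms. The threshold for the oracle rate is therefore $h=\min(n^{-1/3},1/V)$. For instance, take normal errors, $V=2$ and $h=n^{-3/4}$. Then \eqref{old} is of order $1/n$, while the risk in Theorem~\ref{lower} is at least $cn^{-5/8}$.

We now specialize to the H\"older ball $\mathcal H_\beta([0,1]^d,B_0)$. In the corollary, constants may also depend on $\beta$, $d$, $B_0$ and $\nu$.

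\begin{corollary}\label{holder}
Assume (C1)--(C4), $\mathcal X=[0,1]^d$ and $g^*\in\mathcal H_\beta([0,1]^d,B_0)$. Let $\cG$ have a sufficiently large constant width and depth $\lceil Cn^{d/(4\beta+2d)}\log n\rceil$, with $C$ sufficiently large.
\begin{enumerate}
\item[(i)] If $f(z)\le Ce^{-c|z|}$ and $h\ge n^{-d/(2\beta+d)}$, then
\[
\E\{\cR(\hat g)-\cR(g^*)\}\preceq n^{-2\beta/(2\beta+d)}(\log n)^3 .
\]
\item[(ii)] The same bound holds with $(\log n)^k$ in place of $(\log n)^3$ if $f(z)\le Ce^{-c|z|}$ and $h\ge n^{-1/3}$, or if $f(z)\le C(1+|z|)^{-1-\nu}$ and $h\ge n^{-\nu/(3\nu+2)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \citet[Corollary 3.1]{Jiao23}, for every integer $N\ge1$ some ReLU network of width at most $C$ and depth at most $CN\log(8N)$ approximates $g^*$ uniformly within $CN^{-2\beta/d}$. Truncation at $\pm\cB$ costs one more layer. Take $N=\lceil n^{d/(4\beta+2d)}\rceil$. By \eqref{L2} the approximation term is $O(n^{-2\beta/(2\beta+d)})$, and $V\preceq\mathcal{SU}\log n\preceq N^2(\log n)^3$. By \eqref{Mex}, $M\preceq N^2\log n$ in case (i), and $M\preceq nh^2\log n$ in case (ii). Apply Theorem~\ref{upper}.
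\end{proof}

The conventional bandwidth $h=n^{-1/5}$ therefore gives the minimax rate of \citet{Stone82}, up to logarithms, for every $\beta$ and every density in (C3) with tails no heavier than Cauchy. To get this rate from \eqref{old} one needs $h\preceq n^{-\beta/(2\beta+d)}$. When $\beta>d$, all such bandwidths lie below the threshold found above.

\section{Concluding Remarks}\label{sec:conc}

In the range (C2), the kernel in the estimated likelihood adds variance but no bias. The added error is $\Phi$, and a moderately large bandwidth makes it no larger than the oracle error.

The results have several limits. The power of $\log n$ in \eqref{loc} is large and we have not optimized it. Theorem~\ref{lower} concerns a particular family of networks: it shows that a bound in terms of $V$ cannot be improved, not that every architecture overfits. We study rates for global minimizers with a fixed bandwidth, and report no experiments. Leading constants, the effect of the optimization algorithm, locally varying bandwidths and errors that depend on $X$ are not treated.

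\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

By (C2), enlarging $C_0$ makes $n$ and $nh$ as large as we wish and $h\sqrt{\log n}$ as small as we wish. We use this without further comment.

\section{Preliminary lemmas}

\subsection{Residual densities}

Let $U$ be independent of $\epsilon$, with $\E U=0$, $\E U^2=\sigma^2$ and $|U|\le4\cB$. Let $p(z)=\E f(z-U)$ be the density of $\epsilon+U$. We measure residuals in units of $h$, and put
\[
\lambda(x)=(n-1)h\,p(hx),\qquad m=1+\lambda,\qquad\nu(dx)=\lambda(x)\,dx .
\]
From now on $\nu$ denotes this measure. When $f$ and $p$ appear together, the subscript $0$ refers to $f$ (that is, to $U=0$) and the subscript $1$ to $p$.

Write $\psi=-\log f$. Since $\psi''$ is bounded,
\begin{equation}\label{semi}
\max\{f(z+s),f(z-s)\}\ge cf(z)\qquad(|s|\le1).
\end{equation}
Integrating in $s$ shows that $f$ is bounded. Put $q=(1+\psi-\inf\psi)^{1/2}$, so that $f\simeq e^{-q^2}$. Taylor's formula gives $\psi'^2\le2\|\psi''\|_\infty(\psi-\inf\psi)$. Hence $|\psi'|\preceq q$ and $q$ is Lipschitz.

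The letter $w$ denotes a function of the form $Ce^{Cq}$, which may change from line to line, and $\bar w(x)=w(hx)$. Then $w(z+s)\le e^{C|s|}w(z)$, and (C3) gives $\int wf^{a}<\infty$ for every $a>\alpha$.

\begin{lemma}\label{dens}
Relation \eqref{L2} holds. Moreover, uniformly in $U$:
\begin{enumerate}
\item[(i)] For $|s|\le4\cB$, we have $|\log p(z+s)-\log f(z)|\preceq q(z)$ and
\[
|p(z+s)-f(z)|\le(|s|+\sigma^2)w(z)f(z),\qquad f(z-s)\le\{2+(s^2+\sigma^2)w(z)\}p(z).
\]
\item[(ii)] $\int\lambda/m\preceq M$, $\int\bar w\lambda\preceq n$, and $|m'|\le\varepsilon m$ with $\varepsilon=Ch\sqrt{\log n}$.
\item[(iii)] The entropy $H(p)=-\int p\log p$ satisfies $H(p)-H(f)\simeq\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_s=f(\cdot-s)$. Since $\E\psi'(\epsilon)=0$, we have $\mathrm{KL}(f_s\|f_{s'})\preceq(s-s')^2$. For bounded $s,s'$, comparing the probabilities of $(-\infty,0]$ gives $\|f_s-f_{s'}\|_1\ge c|s-s'|$. Pinsker's inequality now yields \eqref{L2}.

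(i) For $|s|\le8\cB$ we have $|\psi'(z+s)|\preceq q(z)$. This gives the first bound, as well as $|p'|\preceq qp$ and $|f'(z+s)|+|f''(z+s)|\le w(z)f(z)$. As $\E U=0$, Taylor's formula gives $|p-f|\le\sigma^2wf$. The other two bounds follow, using $f\le wp$ and $|s|w\le1+s^2w^2$.

(ii) By \eqref{semi}, $\min\{1,nhp(z)\}\preceq\int_{|y-z|\le4\cB+1}\min\{1,nhf(y)\}\,dy$. Integration gives the first bound. The second follows from $p\le wf$. Finally, $p\preceq e^{-q^2/2}$, so $|m'|/m\preceq hq\min(1,ne^{-q^2/2})\preceq h\sqrt{\log n}$.

(iii) We have $H(p)-H(f)=\E\,\mathrm{KL}(f_U\|p)\le\E\,\mathrm{KL}(f_U\|f)\preceq\sigma^2$. If $U'$ is an independent copy of $U$, then $\E\,\mathrm{KL}(f_U\|p)\ge\frac18\E\|f_U-f_{U'}\|_1^2\ge c\sigma^2$.
\end{proof}

\subsection{The effect of adding one point}

For a measure $\mu$ write $S_\mu=K*\mu$, and let $\kappa=K(0)$. For a finite sum of unit point masses put $F(\mu)=\int\log S_\mu\,d\mu$. Then
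\[
n\hat\cR_n(g)=n\log(nh)-F\Big(\sum_i\delta_{e_i(g)/h}\Big).
\]
Fix a smooth positive function $\vartheta$ on $[0,\infty)$ with $\vartheta(s)=s$ for $s\ge\kappa$. For any finite positive measure $\mu$ define
\[
a(z;\mu)=\log\{\kappa+S_\mu(z)\}+T(z;\mu),\qquad
T(z;\mu)=\int\log\Big\{1+\frac{K(y-z)}{\vartheta(S_\mu(y))}\Big\}\mu(dy).
\]
A sum of unit masses has $S_\mu\ge\kappa$ at its atoms, so in that case $a(z;\mu)=F(\mu+\delta_z)-F(\mu)$.

Choose $r_0\in(0,1]$ with $K\ge\kappa/2$ on $[-2r_0,2r_0]$. Let $I_v=[v-r_0,v+r_0]$, and let $\chi$ be a smooth probability density supported in $I_0$. Define $T_v$ by inserting the factor $\chi(y-v)$ in the integral for $T$, and put
\[
a_v(z;\mu)=\chi(z-v)\log\{\kappa+S_\mu(z)\}+T_v(z;\mu).
\]
Then $T=\int T_v\,dv$ and $a=\int a_v\,dv$.

Let $\omega(x)=e^{-\gamma|x|}$. For a signed measure $\eta$ and $r=1,2$ define the Hilbert norms
\[
\|\eta\|_{v,r}=\sup\Big\{\int\phi\,d\eta:\ \sum_{j=0}^r\int\frac{\phi^{(j)}(y)^2}{\omega(y-v)^2}\,dy\le1\Big\}.
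\]
By the Sobolev inequality, the test functions satisfy $|\phi^{(j)}|\preceq\omega(\cdot-v)$ for $j<r$. Hence
\begin{equation}\label{N1}
\begin{gathered}
\|\eta\|_{v,2}\le\|\eta\|_{v,1}\preceq\int\omega(y-v)\,|\eta|(dy),\\
\|\delta_{y+u}-\delta_y\|_{v,2}\preceq\min(1,|u|)\{\omega(y-v)+\omega(y+u-v)\}.
\end{gathered}
\end{equation}
Let $\eta^u$ be the image of $\eta$ under $y\mapsto y-u$, so that $a(z+u;\mu)=a(z;\mu^u)$. Translating the test function gives
\begin{equation}\label{N2}
\|\eta^u\|_{v,1}\preceq\|\eta\|_{v,1},\qquad\|\eta^u-\eta\|_{v,2}\preceq|u|\,\|\eta\|_{v,1}\qquad(|u|\le1).
\end{equation}
By (C1), on $I_v$ we have $|S_\eta|\preceq\|\eta\|_{v,2}$ and $|S_\eta'|\preceq\|\eta\|_{v,1}$. We also use repeatedly that $m$ and $\bar w$ vary slowly: convolving a product of fixed powers of them with $\omega$ changes it by at most a constant factor.

For $\Gamma\ge1$, call $\mu$ \emph{$\Gamma$-regular at $v$} if
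\[
1+S_\mu\ge m(v)/\Gamma\ \text{ on }I_v\qquad\text{and}\qquad\int\omega(y-v)^2\mu(dy)\le\Gamma m(v).
\]
Finally, put
\[
\rho_v=\|\mu-\nu\|_{v,1},\qquad J_v=\frac{\rho_v^2}{m(v)+\rho_v},\qquad\bar K=2K-K*K .
\]
Note that $\min\{1,\rho_v/m(v)\}^2\le2J_v/m(v)$.

\begin{lemma}\label{det}
There is a constant $c_1>0$ such that the following hold.
\begin{enumerate}
\item[(i)] $0\le T_v(z;\mu)\preceq\omega(z-v)$. If $\mu$ has mass at most $n$, then $|a_v(z;\mu)|\preceq\omega(z-v)\log n$.
\item[(ii)] $\mu$ is $C(1+J_v)$-regular at $v$. It is $C$-regular at $v$ if $\rho_v\le c_1m(v)$.
\item[(iii)] If $\mu$ and $\tilde\mu$ are $\Gamma$-regular at $v$, then
\[
|a_v(z;\mu)-a_v(z;\tilde\mu)|\preceq\Gamma^6\omega(z-v)\|\mu-\tilde\mu\|_{v,2}/m(v),
\]
and the same holds for $T_v$.
\item[(iv)] $|a(z;\nu)-\log m(z)-1|\preceq\varepsilon+1/m(z)$, and
\[
\Big|a(z;\mu)-a(z;\nu)-\frac{\bar K*(\mu-\nu)(z)}{m(z)}\Big|
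\preceq\int\omega(z-v)(1+J_v)^6\frac{\rho_v}{m(v)}\Big\{\varepsilon+\frac{1+\rho_v}{m(v)}\Big\}dv .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $m$ stands for $m(v)$ and $\omega$ for $\omega(z-v)$ when no argument is shown.

(i) On $I_v$ we have $\vartheta(S_\mu)\ge c\{1+\mu(I_v)\}$. Now use $\log(1+x)\le x$.

(ii) On $I_v$ we have $1+S_\nu\simeq m$ and $|S_\mu-S_\nu|\preceq\rho_v$. Also $\int\omega(y-v)^2\mu(dy)\preceq m+\rho_v$. This settles the case $\rho_v\le c_1m$ for small $c_1$. Otherwise $m+\rho_v\preceq J_v$, and it suffices to use $1+S_\mu\ge1$ and $m\ge1$.

(iii) Let $\eta=\mu-\tilde\mu$ and $\mu_s=\tilde\mu+s\eta$ for $0\le s\le1$. Each $\mu_s$ is $\Gamma$-regular at $v$. With $S=S_{\mu_s}$, $G=K(\cdot-z)/\vartheta(S)$ and $\chi_v=\chi(\cdot-v)$,
\begin{equation}\label{der}
\frac d{ds}a_v(z;\mu_s)=\frac{\chi_v(z)S_\eta(z)}{\kappa+S(z)}+\int\chi_v\log(1+G)\,d\eta
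-\int\chi_v\frac G{1+G}\frac{\vartheta'(S)}{\vartheta(S)}S_\eta\,d\mu_s .
\end{equation}
On $I_v$ we have $1/\vartheta(S)\preceq\Gamma/m$ and $|S'|+|S''|+\mu_s(I_v)\preceq\Gamma m$. Since $|\vartheta'|\preceq1$ and $|\vartheta''|\preceq1/\vartheta$, it follows that $|G^{(j)}|\preceq\omega\Gamma^{2j+1}/m$ for $j\le2$. So $\chi_v\log(1+G)$ has $C^2$ norm $O(\omega\Gamma^6/m)$. The three terms of \eqref{der} are thus at most $C\omega\|\eta\|_{v,2}/m$ times $\Gamma$, $\Gamma^6$ and $\Gamma^3$, respectively.

(iv) Take $\tilde\mu=\nu$, let $\delta=\varepsilon+(1+\rho_v)/m$, and put
\[
L_v=\chi_v(z)S_\eta(z)+\int\chi_v(y)K(y-z)\{\eta(dy)-S_\eta(y)\,dy\}.
\]
Then $|L_v|\preceq\omega^2\rho_v$ and $\int L_v\,dv=\bar K*\eta(z)$. We claim that
\begin{equation}\label{linv}
|a_v(z;\mu)-a_v(z;\nu)-L_v/m|\preceq(1+J_v)^6\omega\delta\rho_v/m .
\end{equation}
If $\delta$ exceeds a small constant, this follows from (ii) and (iii). Otherwise $m$ is large and $\|\mu_s-m\,\Leb\|_{v,1}\preceq\delta m$. Hence $S=m\{1+O(\delta)\}$, $S'=O(\delta m)$ and $\vartheta(S)=S$ on $I_v$. In \eqref{der} we may then make four replacements:
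\begin{itemize}
\item $\kappa+S(z)$ by $m$;
\item $\log(1+G)$ by $K(\cdot-z)/m$, with an error $O(\omega\delta/m)$ in $C^1(I_v)$;
\item $G/\{(1+G)S\}$ by $K(\cdot-z)/m^2$, with an error $O(\omega\delta/m^2)$;
\item then $\mu_s$ by $m\,\Leb$, using that $\chi_vK(\cdot-z)S_\eta$ has $C^1$ norm $O(\omega\rho_v)$.
\end{itemize}
Each changes \eqref{der} by $O(\omega\delta\rho_v/m)$, which proves \eqref{linv}. Replacing $L_v/m(v)$ by $L_v/m(z)$ costs $O(\omega\varepsilon\rho_v/m)$. Integration in $v$ gives the second assertion.

The same two cases, with $\rho_v=0$, give $T_v(z;\nu)=\int\chi_v(y)K(y-z)\,dy+O\{\omega(\varepsilon+1/m)\}$. Also $\kappa+S_\nu(z)=m(z)+O\{1+\varepsilon m(z)\}$ and $\kappa+S_\nu(z)\simeq m(z)$. The first assertion follows.
\end{proof}

Let $h|u|\le4\cB$. By Lemma~\ref{dens}(i) and \eqref{N1}, the measure $\nu_1^u$ is $\bar w(v)$-regular at $v$ with respect to $m_0$, and
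\begin{equation}\label{popnorm}
\|\nu_1^u-\nu_0\|_{v,1}\le(h|u|+\sigma^2)\bar w(v)m_0(v).
\end{equation}
Parts (iii) and (iv) of Lemma~\ref{det}, respectively, give the two bounds in
\begin{equation}\label{pop}
|a(x+u;\nu_1)-a(x;\nu_0)|\le\min\{(h|u|+\sigma^2)\bar w(x),\ Cq(hx)\}.
\end{equation}

\subsection{Concentration}

We use two published inequalities. First, for independent centered vectors $\zeta_i$ in a separable Hilbert space and $r\ge2$,
\begin{equation}\label{Ros}
\E\Big\|\sum\zeta_i\Big\|^r\le(Cr)^r\Big\{\Big(\sum\E\|\zeta_i\|^2\Big)^{r/2}+\sum\E\|\zeta_i\|^r\Big\};
\end{equation}
see \citet[Theorem 6.20]{LT91}. Second, let $G$ be the supremum of the centered sums of $N$ i.i.d.\ observations over a separable class of functions that contains $0$ and is bounded by $C$. If $N$ times each variance is at most $\Sigma$, then Talagrand's inequality \citep{Bou02} gives
\begin{equation}\label{Tal}
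\Pb\{G>2\E G+C(\sqrt{\Sigma t}+t)\}\le e^{-t}.
\end{equation}

\begin{lemma}\label{field}
Let $(\zeta_v)_{v\in\mathbb R}$ be a measurable random field with values in a separable Hilbert space. Let $N\le n$, and suppose that $\|\zeta_v\|\le C$, $\int\|\zeta_v\|\,dv\le C$ and $N\E\|\zeta_v\|\le Cm(v)$. Let $Z_v$ be the centered sum of $N$ independent copies, and put
\[
b_v=\frac{N\E\|\zeta_v\|^2}{m(v)},\qquad J_v=\frac{\|Z_v\|^2}{m(v)+\|Z_v\|}.
\]
Then $\E\{\|Z_v\|^2/m(v)\}^j\le(Cj)^{2j}b_v$ for integers $j\ge1$, and $b_v\le C$. With $\ell=C(\log n)^2$ and $t\ge1$, with probability at least $1-2e^{-t}$,
\[
\int J_v\,dv\preceq\int b_v\,dv+t,\qquad\int J_v\ind\{J_v>\ell\}\,dv\preceq t .
\]
\end{lemma}

\begin{proof}
The moment bound follows from \eqref{Ros}. Put $\Sigma_l=\int\E\{\|Z_v\|^2/m(v)-l\}_+\,dv$. Then $\Sigma_0\le\int b_v\,dv\preceq n$. Using $(x-l)_+\le x^j/l^{j-1}$ with $j=\lceil\log n\rceil$ gives $\Sigma_{\ell/64}\le1$, if the constant in $\ell$ is large.

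Fix $l\in\{0,\ell/64\}$ and $r>0$. Let $G$ be the supremum of $\int\langle\theta_v,Z_v\rangle\,dv$ over deterministic fields $\theta$ with
\[
\|\theta_v\|\le1,\qquad\int m(v)\|\theta_v\|^2dv\le r,\qquad l\cdot\Leb\{v:\theta_v\ne0\}\le r/64,
\]
where the last constraint is void for $l=0$. The Cauchy--Schwarz inequality gives $\E G\le r/8+\sqrt{r\Sigma_l}$. The summands $\int\langle\theta_v,\zeta_v\rangle\,dv$ are bounded by $C$, and $N$ times their second moment is at most $C\int\|\theta_v\|^2N\E\|\zeta_v\|\,dv\preceq r$. By \eqref{Tal}, $G<r$ with probability at least $1-e^{-t}$ when $r=C(\Sigma_l+t)$.

Suppose that $\int J_v\ind\{J_v>64l\}\,dv\ge r$. Choose $A\subseteq\{J_v>64l\}$ with $\int_AJ_v\,dv=r$. The field $\theta_v=\ind_A(v)Z_v/\{m(v)+\|Z_v\|\}$ satisfies the three constraints and shows that $G\ge r$. So this event has probability at most $e^{-t}$.
\end{proof}

The spaces with norms $\|\cdot\|_{v,r}$, for different $v$, are identified by translation. Lemma~\ref{field} therefore applies to $\zeta_v=\delta_y$ in the norm $\|\cdot\|_{v,1}$. If $\mu$ consists of $n-1$ independent points with density $\lambda/(n-1)$, then $\|Z_v\|=\rho_v$, the two definitions of $J_v$ agree, and $\int b_v\,dv\preceq\int\lambda/m\preceq M$.

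Say that a random variable $R\ge0$ has \emph{type $(\Lambda,\Sigma)$} if $\Pb\{R>\Lambda(\Sigma+t)\}\le Ce^{-t}$ for all $t\ge1$. Below, $\E_i$ denotes conditional expectation given the first $i$ observations.

\begin{lemma}\label{mart}
(i) A convex combination of conditional expectations of variables of type $(\Lambda,\Sigma)$ has type $(2\Lambda,\Sigma)$.

(ii) Let $(b_i)$ be an adapted sequence and $s_0>0$. If $W=\sum_i\E_{i-1}(b_i^2e^{s_0|b_i|})$ has type $(\Lambda,\Sigma)$, then for $t\ge1$, with probability at least $1-Ce^{-t}$,
\[
\Big|\sum_i(b_i-\E_{i-1}b_i)\Big|\le(s_0\Lambda+1/s_0)\sqrt{t(\Sigma+t)} .
\]
\end{lemma}

\begin{proof}
(i) Type $(\Lambda,\Sigma)$ implies $\E e^{R/(2\Lambda)}\le Ce^{\Sigma/2}$. Apply the inequalities of Jensen and Markov.

(ii) For $|s|\le s_0$,
\[
\log\E_{i-1}e^{s(b_i-\E_{i-1}b_i)}\le\E_{i-1}(e^{sb_i}-1-sb_i)\le s^2\E_{i-1}(b_i^2e^{s_0|b_i|}).
\]
The resulting exponential supermartingale shows that, for $0<s\le s_0$, the sum is at most $sW+t/s$ in absolute value with probability at least $1-2e^{-t}$. Take $s=s_0\sqrt{t/(\Sigma+t)}$.
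\end{proof}

\section{Proof of Theorem~\ref{crit}}

Let $U_i$ be $g^*(X_i)-g(X_i)$ minus its mean. Put $x_i=\epsilon_i/h$ and $u_i=U_i/h$. Since $F$ is invariant under translation,
\[
D=F\Big(\sum_i\delta_{x_i+u_i}\Big)-F\Big(\sum_i\delta_{x_i}\Big).
\]

\subsection{Proof of \eqref{mean}}

For $s\in[0,1]$ let $p_s=(1-s)f+sp$. This density arises by multiplying $U$ by an independent Bernoulli variable, so the lemmas apply to it. Define $\lambda,m,\nu$ from $p_s$. Let $\bar F(s)$ be the mean of $F$ for $n$ independent residuals with density $p_s$. Differentiating the product density gives
\[
\bar F'(s)=n\int(p-f)(z)\,\E a(z/h;\mu)\,dz,
\]
where $\mu$ consists of $n-1$ such points, in units of $h$. Lemma~\ref{det}(ii),(iii) and the moment bounds of Lemma~\ref{field} give
\[
\E|a(x;\mu)-a(x;\nu)|\preceq\int\omega(x-v)\frac{\E\{(1+J_v)^6\rho_v\}}{m(v)}\,dv\preceq m(x)^{-1/2}.
\]
Let $\alpha'=(1-\alpha)/2$, so that $m^{-1/2}+\log(m/\lambda)\preceq\lambda^{-\alpha'}$. By Lemma~\ref{det}(iv) and $p_s\ge f/w$,
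\[
\big|\E a(z/h;\mu)-\log\{(n-1)hp_s(z)\}-1\big|\preceq\varepsilon+w(z)\{nhf(z)\}^{-\alpha'} .
\]
Now $\int(p-f)=0$, $|p-f|\le\sigma^2wf$ and $\int wf^{1-\alpha'}<\infty$. Integrating over $s$ yields
\[
\E D=-n\{H(p)-H(f)\}+O\big[n\sigma^2\{\varepsilon+(nh)^{-\alpha'}\}\big].
\]
Lemma~\ref{dens}(iii) completes the proof.

\subsection{Proof of \eqref{glob}}

By \eqref{pop}, the independent variables $b_i=a(x_i+u_i;\nu_1)-a(x_i;\nu_0)$ satisfy $\E b_i^2e^{|b_i|}\preceq\sigma^2$. By Lemma~\ref{mart}(ii), their centered sum is $O(\sqrt{tn\sigma^2}+t)$ with probability at least $1-Ce^{-t}$. Let $y_1,\dots,y_n$ be independent with density $\lambda/(n-1)$, where $\lambda$ is $\lambda_0$ or $\lambda_1$. It remains to show that
\[
\tilde F=F\Big(\sum_i\delta_{y_i}\Big)-\sum_ia(y_i;\nu)
\]
is within $C(\sqrt{tM}+t)$ of its mean, with the same probability.

Let $\mu^{(i)}=\sum_{j\ne i}\delta_{y_j}$, and let $\rho_v^{(i)},J_v^{(i)}$ be the corresponding quantities. The Doob martingale of $\tilde F$ has increments $b_i(y_i)-\E_{i-1}b_i(y_i)$, where now
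\[
b_i(z)=\E_{i-1}a(z;\mu^{(i)})-a(z;\nu).
\]
Fix $i$ and $z$. Put $S=S_{\mu^{(i)}}(z)$, $\bar S=\E_{i-1}S$ and
\[
r=\frac{\kappa+\bar S}{\kappa+S_\nu(z)},\qquad\pi_i=\frac{n-i+1}n,\qquad
Q_i(z)=\E_{i-1}\Big\{\frac{J_z^{(i)}}{m(z)}+\int\omega(z-v)\frac{J_v^{(i)}}{m(v)}\,dv\Big\}.
\]
We record four facts.

First, the $n-i$ future points contribute $(n-i)S_\nu(z)/(n-1)$ to $\bar S$. Since $S_\nu\preceq n$, this gives $r\ge c\pi_i$.

Second, $|r-1|\preceq\E_{i-1}\rho_z^{(i)}/m(z)$. The function $\varphi(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$, so $\varphi(|r-1|)\preceq Q_i(z)$.

Third, the ratio $Y=(\kappa+S)/(\kappa+\bar S)$ is at least $\kappa/(\kappa+\bar S)$. Hence $0\le Y-1-\log Y\preceq(Y-1)^2\log(2+\bar S)$. The conditional variance of $S$ is at most $\|K\|_\infty\bar S$, so
\[
|\E_{i-1}\log(\kappa+S)-\log(\kappa+\bar S)|\preceq(1+\bar S)^{-1/2}.
\]

Fourth, Lemma~\ref{det}(i)--(iii) gives
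\[
|T(z;\mu^{(i)})-T(z;\nu)|\preceq\int\omega(z-v)\min\{1,\rho_v^{(i)}/m(v)\}\,dv .
\]
This is bounded, and its conditional second moment is $O(Q_i(z))$.

If $1/2\le r\le2$, these facts show that $|b_i(z)|\le C$ and $b_i(z)^2\preceq Q_i(z)+1/m(z)$. Otherwise $|b_i(z)|\le|\log r|+C$, and so
\[
b_i(z)^2e^{|b_i(z)|/4}\preceq\max(r,1/r)^{1/2}\preceq\pi_i^{-1/2}\varphi(|r-1|)\preceq\pi_i^{-1/2}Q_i(z).
\]
Integrating against $\lambda(z)/(n-1)$ and summing over $i$ gives
\[
W=\sum_i\E_{i-1}\{b_i(y_i)^2e^{|b_i(y_i)|/4}\}\preceq\frac1n\sum_i\pi_i^{-1/2}\,\E_{i-1}\Big(M+\int J_v^{(i)}dv\Big).
\]
We have $n^{-1}\sum_i\pi_i^{-1/2}\le2$. By Lemma~\ref{field} and Lemma~\ref{mart}(i), $W$ has type $(C,M)$. Lemma~\ref{mart}(ii) with $s_0=1/4$ completes the proof.

\subsection{Proof of \eqref{loc}}

Put $\tau=\sigma^2/h^2$. By \eqref{glob} we may assume $\tau\le1$. Let $\mu_0=\sum_{j<n}\delta_{x_j}$ and $\mu_1=\sum_{j<n}\delta_{x_j+u_j}$. Let $\E_u$ denote expectation over an independent copy $u$ of $u_1$. We will show that, with probability at least $1-Ce^{-t}$,
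\begin{equation}\label{R}
R:=\E_u\int\{a(x+u;\mu_1)-a(x;\mu_0)\}^2\lambda_0(x)\,dx\preceq\ell^{14}(n\sigma^2+\tau M+t).
\end{equation}

This suffices. The Doob martingale of $D$ has increments $b_i-\E_{i-1}b_i$, where
\[
b_i=\E_i\{a(x_i+u_i;\mu_1^{(i)})-a(x_i;\mu_0^{(i)})\}
\]
and the superscript omits the $i$th pair from the full sample. We have $|b_i|\preceq\log n$. With $s_0=1/\log n$, the variable $W$ of Lemma~\ref{mart} is therefore at most a constant times an average of conditional expectations of copies of $R$. That lemma then gives \eqref{loc}.

\medskip\noindent\emph{Exceptional windows.}
For $j=0,1$ define $\rho_{j,v}$ and $J_{j,v}$ from $\mu_j,\nu_j,m_j$. For a small constant $c_2\le c_1$ put
\[
A_j=\{v:\rho_{j,v}>c_2m_j(v)\text{ and }J_{j,v}>\ell\}.
\]
On $A_j$ we have $m_j(v)\preceq J_{j,v}$. By Lemma~\ref{field}, with probability at least $1-4e^{-t}$,
\begin{equation}\label{exc}
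\int_{A_j}m_j\preceq t,\qquad\int J_{j,v}\,dv\preceq M+t\qquad(j=0,1).
\end{equation}
For $v\notin A_j$, either $\rho_{j,v}\le c_2m_j(v)$ or $m_j(v)+\rho_{j,v}\preceq\ell$. For $|u|\le1$, \eqref{N1} and \eqref{N2} give $\|\mu_j^u-\nu_j\|_{v,1}\preceq\rho_{j,v}+\varepsilon m_j(v)$. By Lemma~\ref{det}(ii), all these translates of $\mu_j$ are $C\ell$-regular at $v\notin A_j$ with respect to $m_j$.

Let $A_2=\{v:\sigma^2\bar w(v)>1/2\}$, with the function $w$ for which $|p-f|\le\sigma^2wf$. Outside $A_2$ we have $m_0\simeq m_1$. By Markov's inequality, $\int_{A_2}\omega*\lambda_0\preceq n\sigma^2$. Lemma~\ref{dens}(i) also gives
\begin{equation}\label{wt}
\lambda_0\le(2+\sigma^2\bar w)\lambda_1,\qquad
\E_u\{\min(1,u^2)\lambda_0(\cdot-u)\}\le(2\tau+\sigma^2\bar w)\lambda_1 .
\end{equation}

\medskip\noindent\emph{Moving the other points.}
Apply Lemma~\ref{field} to $\zeta_v=(\delta_{x_1+u_1}-\delta_{x_1})\ind\{v\notin A_2\}$, with the norm $\|\cdot\|_{v,2}$ and $m=m_0$. Its assumptions hold by \eqref{N1}. By \eqref{N1} and \eqref{wt},
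\[
\int b_v\,dv\preceq n\,\E\Big[\min(1,u_1^2)\Big\{\frac1{m_0(x_1)}+\frac1{m_1(x_1+u_1)}\Big\}\Big]\preceq\tau M+n\sigma^2 .
\]
For $v\notin A_2$, \eqref{popnorm} gives $\|\mu_1-\mu_0\|_{v,2}\le\|Z_v\|+\sigma^2\bar w(v)m_0(v)$. Let $A=A_0\cup A_1\cup A_2$. By Lemma~\ref{det}(i),(iii),
\[
|a(x;\mu_1)-a(x;\mu_0)|\preceq\ell^6\int\omega(x-v)\Big[\min\Big\{1,\frac{\|Z_v\|}{m_0(v)}\Big\}+\sigma^2\bar w(v)+\ind_A(v)\Big]dv .
\]
Apply the Cauchy--Schwarz inequality and $\omega*\lambda_0\preceq m_0$. By Lemma~\ref{field} and \eqref{exc}, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{R1}
\int\{a(x;\mu_1)-a(x;\mu_0)\}^2\lambda_0(x)\,dx\preceq\ell^{12}(n\sigma^2+\tau M+t).
\end{equation}

\medskip\noindent\emph{Moving the added point.}
Define the bounded functions
\[
e(y)=\int\omega(y-v)\min\{1,\rho_{1,v}/m_1(v)\}\,dv,\qquad e_*(y)=\int_{A_1}\omega(y-v)\,dv .
\]
On the event \eqref{exc}, $\int e^2\lambda_1\preceq M+t$ and $\int e_*^2\lambda_1\preceq t$. We claim that
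\begin{equation}\label{move}
|a(x+u;\mu_1)-a(x;\mu_1)|\preceq\ell^7\big[\min(1,|u|)\{e(x)+e(x+u)\}+e_*(x)+(h|u|+\sigma^2)\bar w(x)\big].
\end{equation}
Suppose first that $|u|>1$. Lemma~\ref{det}(i)--(iii) gives $|a(y;\mu_1)-a(y;\nu_1)|\preceq e(y)\log n$. Use this at $y=x$ and $y=x+u$, and use \eqref{pop} at $u$ and at $0$.

Suppose next that $|u|\le1$. By \eqref{N2}, \eqref{popnorm} and $m_0\le\bar wm_1$,
\[
\|\mu_1^u-\mu_1\|_{v,2}\preceq|u|\rho_{1,v}+(h|u|+\sigma^2)\bar w(v)m_1(v).
\]
Outside $A_1$ we have $\rho_{1,v}/m_1(v)\preceq\ell\min\{1,\rho_{1,v}/m_1(v)\}$. Apply Lemma~\ref{det}(iii) outside $A_1$ and Lemma~\ref{det}(i) on $A_1$. This proves \eqref{move}.

Square \eqref{move}, integrate against $\lambda_0$ and apply $\E_u$. By \eqref{wt} and the boundedness of $e$ and $e_*$, the result is at most $C\ell^{14}\{\tau(M+t)+t+n\sigma^2\}$. Together with \eqref{R1}, this proves \eqref{R}.\qed

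\section{Proof of Theorem~\ref{upper}}

Let $\Psi$ be the minimum in the theorem. For a design law $P$, let $\sigma_P^2(g)$ and $\bar g_P$ be the variance and the mean of $g-g^*$ under $P$. Put
\[
\mathcal L_P(g,b)=\sigma_P^2(g)+\min\{1,(\bar g_P+b)^2\}.
\]
By \eqref{L2} and the truncation, $\cR(\hat g)-\cR(g^*)\preceq\mathcal L_P(\tilde g,\hat c)$. Also $\sigma_P^2(g)\preceq\cR(g)-\cR(g^*)$. So it suffices to show, for each fixed $g_0\in\cG$, that
\begin{equation}\label{goal}
\E\mathcal L_P(\tilde g,\hat c)\preceq\sigma_P^2(g_0)+\Psi .
\end{equation}

\medskip\noindent\emph{Step 1: $P$ is supported on at most $n^2$ points.}
On the support, $\cG$ has a deterministic $n^{-3}$-net of at most $e^V$ functions bounded by $\cB$. Write $D_g$ for the variable $D$ of Theorem~\ref{crit}. Replacing $g$ by its neighbor in the net changes $D_g$ by at most $Cn^2\cdot n^{-3}/h\le C$, because $K'$ is bounded and $S_\mu\ge\kappa$ at the atoms. It changes $\sigma_P^2(g)$, $\bar g_P$ and the median of the residuals by $O(n^{-3})$.

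Apply Theorem~\ref{crit} at level $V+t\le2Vt$ to every element of the net, and use $2\sqrt{xy}\le\delta x+y/\delta$ with a small constant $\delta$. With probability at least $1-Ce^{-t}$, every element satisfies
\[
-Cn\sigma_P^2(g)-Cnt\Psi\le D_g\le-cn\sigma_P^2(g)+Cnt\Psi .
\]
Since $D_{\tilde g}\ge D_{g_0}-1$, it follows that $\sigma_P^2(\tilde g)\preceq\sigma_P^2(g_0)+t\Psi$.

For $g$ in the net, let $z_g$ be $\bar g_P$ plus the median of the residuals $e_i(g)$. This is the sample median of the $\epsilon_i+U_i$. As $f$ is bounded, the distribution functions of $\epsilon+U$ and $\epsilon$ differ by at most $C\sigma_P(g)$. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, with probability at least $1-2e^{-t}$, every $g$ in the net satisfies
\[
\min(1,|z_g|)\preceq\Big|\int_{-\infty}^{z_g}f-\frac12\Big|\preceq\sigma_P(g)+\sqrt{(V+t)/n}.
\]
Hence $\mathcal L_P(\tilde g,\hat c)\preceq\sigma_P^2(g_0)+t\Psi$ with probability at least $1-Ce^{-t}$. Integration in $t$ gives \eqref{goal}.

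\medskip\noindent\emph{Step 2: general $P$.}
Draw a pool of $n^2$ independent points from $P$, and let $P'$ be their empirical law. Draw $n$ indices from the pool uniformly with replacement, and compute $(\tilde g,\hat c)$ from the selected points with fresh errors. Given the pool, Step 1 applies with $P'$.

The event that the indices are distinct is independent of the pool and has probability at least $1/2$. Given this event, the data are an i.i.d.\ sample from \eqref{model}. So the left side of \eqref{goal} is at most twice the corresponding expectation in the resampling experiment. Finally,
\[
\sup_{g\in\cG,\,b\in\mathbb R}|\mathcal L_P(g,b)-\mathcal L_{P'}(g,b)|\preceq\max_{j=1,2}\,\sup_{g\in\cG}\Big|\int(g-g^*)^j\,d(P'-P)\Big| .
\]
By symmetrization and the maximal inequality for a finite class, the right side has expectation $O(\sqrt V/n)=O(\Psi)$. Since $\E\sigma_{P'}^2(g_0)\le\sigma_P^2(g_0)$, \eqref{goal} follows.\qed

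\section{Proof of Theorem~\ref{lower}}

The class will consist of $0$ and many pairwise independent sign patterns of amplitude $r$. We show that a slight bias in the signs increases $F$ on average, by moving residuals toward chance clusters. The bias is small enough that the class contains a pattern that does equally well.

\medskip\noindent\emph{Step 1: the class.}
Let $B_1,\dots,B_V$ be independent fair bits, let $X'$ be independent and uniform on $[0,1]$, and put $X=\sum_{j\le V}2B_j3^{-j}+3^{-V}X'$. For a nonempty set $I\subseteq\{1,\dots,V\}$ let $\xi^I(X)=(-1)^{\sum_{j\in I}B_j}$. These $N=2^V-1$ signs are uniform and pairwise independent. For $r\in(0,1]$ let $\cG$ consist of $0$ and the functions $-r\xi^I$.

We have $B_1=(3X-1)_+-(3X-2)_+$, and $3X-2B_1$ encodes the remaining bits in the same way. A running parity is updated by $y\mapsto|y-B_j|$. This standard bit extraction \citep{BHLM19} represents each member of $\cG$, on the support of $X$, by a ReLU network of bounded width and depth $O(V)$. One more layer truncates it at $\pm1$.

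Distinct members have squared $L^2$ distance between $r^2$ and $2r^2$. The Kullback--Leibler divergences between the laws of the sample are $O(nr^2)$. If $\Phi\le V/n$, take $r^2=cV/n$ with $c$ small. Fano's inequality and \eqref{L2} then prove the theorem.

From now on assume $\Phi>V/n$, so that $V<M$. Take $g^*=0$ and
\[
r^2=c_*\Phi,\qquad u=r/h,\qquad\tau=\min(1,u^2),\qquad G=\sqrt{VM\tau},
\]
where $c_*\in(0,1]$ is chosen later. The definition of $\Phi$ gives
\begin{equation}\label{size}
c_*V\le nr^2\le\sqrt{c_*}\,G .
\end{equation}
Under a law $P$, let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the errors. Put $x_i=\epsilon_i/h$, $y_i=x_i+u\xi_i$ and $D=F(\sum\delta_{y_i})-F(\sum\delta_{x_i})$. This is the setting of Theorem~\ref{crit} with $U=r\xi$.

Since $M\le n$, we have $r^2\le(\log n)^{-3/2}$, and therefore $\varepsilon(1+u)\preceq(\log n)^{-1/4}$. Consequently $m_0(y)$ and $m_1(y)$ both equal $\{1+o(1)\}m_0(v)$ when $|y-v|\le u+C$. Here and below, $o(1)$ is uniform as $n\to\infty$.

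\medskip\noindent\emph{Step 2: biasing the signs.}
For a large constant $m_*\ge4$ let $\cC=\{v\in\mathbb Z:m_0(v)\ge m_*\}$. For $v\in\cC$ we have $\lambda_0\ge m_0(v)/2\ge1$ on $[v,v+1]$. These intervals cover $\{\lambda_0\ge2m_*\}$. So \eqref{tail} gives
\[
cM/m_*\le|\cC|\le M .
\]
Until $m_*$ is fixed, constants do not depend on $m_*$ or $c_*$.

Fix a smooth nonzero function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$. Put $\phi_u=\{\phi(\cdot-u)-\phi(\cdot+u)\}/2$ and $\varphi=\bar K*\phi_u$. Then
\[
\|\phi_u\|_1\preceq\sqrt\tau,\qquad|\varphi(y)|\preceq\sqrt\tau\{\omega(y-u)+\omega(y+u)\},\qquad\int\varphi^2\ge c\tau .
\]
The last bound follows from Plancherel's identity: the Fourier transform of $\bar K*\phi$ does not vanish at $0$, and $\int_0^c\sin^2(us)\,ds\simeq\tau$.

Call $y_1,\dots,y_{n_1}$, with $n_1=\lfloor n/2\rfloor$, the reference points. For $v\in\cC$ let
\[
Z_v=\sum_{i\le n_1}\{\varphi(y_i-v)-\E\varphi(y_i-v)\},\qquad\varsigma_v=\tfrac12(\operatorname{sign}Z_v-\E\operatorname{sign}Z_v).
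\]
At least half of $\int\varphi^2$ comes from within a bounded distance of $\pm u$. Hence $\int\varphi(y-v)^2\lambda_1(y)\,dy\simeq\tau m_0(v)$. Also $n\{\E\varphi(y_1-v)\}^2\preceq\tau m_0(v)^2/n\preceq h\tau m_0(v)$. It follows that $\E Z_v^2\simeq\tau m_0(v)$ and $\E Z_v^4\preceq\tau^2m_0(v)^2$. By H\"older's inequality,
\begin{equation}\label{corr}
\E\varsigma_v=0,\qquad|\varsigma_v|\le1,\qquad\E\varsigma_vZ_v=\tfrac12\E|Z_v|\ge c\sqrt{\tau m_0(v)} .
\end{equation}

For a small constant $b_0$ put $b=b_0\sqrt{V/M}\le b_0$. Define a function $\theta$, which depends on the reference points, by
\[
\theta\lambda_0=b\sum_{v\in\cC}\sqrt{m_0(v)}\,\varsigma_v\,\phi(\cdot-v).
\]
Then $|\theta|\le1$ and $\int\theta^2\lambda_0\le2b^2|\cC|\le2b_0^2V$. For $s\in[0,1]$ let $Q_s$ have density $\prod_{i>n_1}\{1+s\xi_i\theta(x_i)\}$ with respect to $P$. Write $\Lambda=dQ_1/dP$. For small $b_0$,
\begin{equation}\label{chi}
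\E_P(\Lambda\mid\epsilon_1,\dots,\epsilon_n)=1,\qquad\E_P\Lambda^2\le\exp(2b_0^2V)\le N .
\end{equation}

\medskip\noindent\emph{Step 3: the gain.}
Under $Q_s$ the reference points keep their law. Given them, the other $y_i$ are independent with density $(\lambda_1+s\dot\lambda)/(n-1)$, where
\[
\dot\lambda=b\sum_{v\in\cC}\sqrt{m_0(v)}\,\varsigma_v\,\phi_u(\cdot-v),\qquad|\dot\lambda|\le\min(\lambda_1,Cb\sqrt{m_0}).
\]
With $\mu=\sum_{i<n}\delta_{y_i}$, differentiation gives
\begin{equation}\label{gainder}
\frac d{ds}\E_{Q_s}F\Big(\sum_i\delta_{y_i}\Big)=\frac{n-n_1}{n-1}\,b\sum_{v\in\cC}\sqrt{m_0(v)}\;\E_{Q_s}\Big\{\varsigma_v\int\phi_u(z-v)a(z;\mu)\,dz\Big\}.
\end{equation}
The measure $\mu-\nu_1$ is the sum of three parts: the centered reference points, the conditionally centered other points, and a measure with density at most $|\dot\lambda|$ in absolute value. Apply the moment bound of Lemma~\ref{field} to the first two parts and \eqref{N1} to the third. Every fixed moment of $\|\mu-\nu_1\|_{z,1}/\sqrt{m_1(z)}$ is then bounded, uniformly in $z$ and $s$. For $z$ in the support of $\phi_u(\cdot-v)$, Lemma~\ref{det}(iv) now gives
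\[
\E_{Q_s}\Big|a(z;\mu)-a(z;\nu_1)-\frac{\bar K*(\mu-\nu_1)(z)}{m_0(v)}\Big|\preceq\frac{m_*^{-1/2}+o(1)}{\sqrt{m_0(v)}} .
\]
The deterministic term $a(z;\nu_1)$ contributes nothing to \eqref{gainder}, because $\E\varsigma_v=0$. Since $\bar K$ is even, the linear term integrates to $m_0(v)^{-1}\int\varphi(\cdot-v)\,d(\mu-\nu_1)$. Given the reference points, the last integral has mean $Z_v+O(b\sqrt{\tau m_0(v)})$. By \eqref{corr}, each summand in \eqref{gainder} is therefore at least
\[
\sqrt\tau\,\big[c-C\{b_0+m_*^{-1/2}+o(1)\}\big].
\]
Fix $m_*$ large and $b_0$ small. The derivative \eqref{gainder} is then at least $cb|\cC|\sqrt\tau\ge c_3G$, where $c_3>0$ does not depend on $c_*$.

By \eqref{chi}, the errors have the same law under $Q_1$ as under $P$. By \eqref{mean} and \eqref{size},
\begin{equation}\label{gain}
\E_P(\Lambda D)\ge\E_PD+c_3G\ge(c_3-C\sqrt{c_*})G\ge c_3G/2,
\end{equation}
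once $c_*$ is fixed small enough.

\medskip\noindent\emph{Step 4: returning to the class.}
Let $D_I$ and $\Lambda_I$ be $D$ and $\Lambda$ evaluated at $\xi_i=\xi^I(X_i)$. Put
\[
Z=\max(0,\max_ID_I),\qquad\bar\Lambda=N^{-1}\sum_I\Lambda_I .
\]
Given the errors, the $\Lambda_I$ are pairwise independent with mean one. So \eqref{chi} gives $\E\bar\Lambda^2\le2$. By \eqref{gain},
\[
c_3G/2\le\E\Big(N^{-1}\sum_I\Lambda_ID_I\Big)\le\E(\bar\Lambda Z)\le\sqrt2\,\|Z\|_2 .
\]
On the other hand, $\E D_I\le0$. Theorem~\ref{crit}, a union bound and \eqref{size} give
\[
\|Z\|_4\preceq(\log n)^k\big\{\sqrt{V(nr^2+\tau M)}+V\big\}\preceq(\log n)^kG .
\]
If $\sqrt{VM}\ge nh^2$, then $\Phi=\sqrt{VM}/n\ge h^2$ and $\tau\ge c_*$. In that case \eqref{glob} gives $\|Z\|_4\preceq G$.

By the Cauchy--Schwarz inequality, $\Pb(Z>0)\ge(\|Z\|_2/\|Z\|_4)^4$. This is at least $c(\log n)^{-4k}$ in general, and at least $c$ if $\sqrt{VM}\ge nh^2$.

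On $\{Z>0\}$ the zero function does not minimize $\hat\cR_n$. So $\tilde g(X)$ takes each of the values $\pm r$ with probability $1/2$. Whatever $\hat c$ is, one of $\hat c\pm r$ has absolute value at least $r$, and this remains true after truncation. By \eqref{L2}, $\cR(\hat g)-\cR(g^*)\ge cr^2\ge c\Phi$ on this event.

This proves the bound $c\Phi/(\log n)^{4k}$, and the bound $c\Phi$ when $\sqrt{VM}\ge nh^2$. The choice of $r$ in Step 1 gives $cV/n$ in every case. Taking whichever of the two classes gives the larger bound completes the proof.\qed

\end{document}
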